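# Recovery of Drift and Diffusion Source Supports in Stochastic Parabolic Equations with a General Random Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the supports of a drift source and a diffusion source in a stochastic parabolic equation from the flux on an open part of the boundary. Li, Lü, Qian and Wang proved uniqueness for potentials of the form $a_0(t,\omega)+c(x)$. We prove two uniqueness theorems for an arbitrary bounded adapted potential.

In the first, the multiplicative noise coefficient is the product of a scalar process, bounded between positive constants, and a deterministic Lipschitz function whose spatial support contains the source region. The random flux on any time interval then determines arbitrary measurable supports, even if the initial datum is unknown.

In the second, the noise coefficient is any bounded adapted field that is uniformly Lipschitz in space. The initial datum is known and the true supports are locally two-sided, as Lipschitz domains are. Each competing pair of measurable sets is then almost surely excluded by one realization of the flux on an arbitrarily short initial interval.

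Finally, if the noise coefficient vanishes on a ball in the source region, uniqueness among measurable sets fails for suitable arbitrarily small deterministic potentials.

## 1. Introduction

A geometric inverse source problem asks for the region occupied by a source, given measurements made away from it. For parabolic equations, uniqueness proofs commonly use the invariance of the operator under time translations. A potential that varies in both space and time destroys this invariance. This paper examines what can replace it for a stochastic equation with two unknown source regions.

Let $T>0$ and let $G\subset\mathbb R^n$, $n\ge2$, be a bounded $C^2$ domain with outward normal $\nu$. Fix a nonempty relatively open set $\Gamma\subset\partial G$ and a compact set $K\subset G$. Let $W$ be a scalar Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\mathbf F=\{\mathcal F_t\}$. The subscript $\mathbb F$ marks spaces of progressively measurable processes. The state equation is

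$$
\begin{cases}
du=(\Delta u+au+\chi_{D_0})\,dt+(bu+\chi_{D_1})\,dW(t)&\text{in }(0,T)\times G,\\
u=0&\text{on }(0,T)\times\partial G,\\
u(0)=u_0&\text{in }G.
\end{cases}\tag{1.1}
$$

Our standing hypotheses are

$$
a\in L^\infty_{\mathbb F}(0,T;L^\infty(G)),\qquad b\in L^\infty_{\mathbb F}(0,T;W^{1,\infty}(G)),\qquad u_0\in H^1_0(G).
$$

The class $\mathcal A_K$ consists of all pairs $(D_0,D_1)$ of deterministic measurable subsets of $K$. Sets that differ by a null set are identified.

**Problem 1.** Given $a$ and $b$, does the flux $\partial_\nu u$ on $\Gamma$ determine $(D_0,D_1)\in\mathcal A_K$?

This problem was introduced by Li, Lü, Qian and Wang [8]. Their Theorem 3.1 gives a positive answer if

$$
a(t,x,\omega)=a_0(t,\omega)+c(x),\tag{1.2}
$$

the initial datum is known, and the flux is given on $(0,T)\times\Gamma$ for almost every $\omega$. Under (1.2), an integrating factor yields a closed autonomous equation for an expectation of the state. No such equation is available for a general potential. For example, the coefficients $a=0.1\tanh(W(t))\sin(\pi x_1)$, $b=0.5$ used in the experiments of [8] do not satisfy (1.2).

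For deterministic equations, Hettlich and Rundell [3] studied the identification of a discontinuous heat source, and Ikehata [4] extracted information on source supports by the enclosure method. Imanuvilov and Yamamoto [5, Theorem 3] recover the spatial factor of a separated source from initial and lateral Cauchy data. Their coefficients are independent of time.

For stochastic equations, Lü [10] determines a drift source factor that is independent of one space variable. Yuan [15] determines two sources with the help of a terminal observation. More recently, Lü and Wang [12] proved stability for drift and diffusion point sources, with constant coefficients and additive noise. None of these results answers Problem 1 without (1.2).

We obtain the following results.

1. **Measurable supports and unknown initial datum** (Theorem 3.1). Let $a$ be arbitrary and let $b=\beta(t,\omega)\sigma(t,x)$, where $\beta$ lies between two positive constants and $\sigma$ is Lipschitz. Suppose that $K\subset\operatorname{supp}\sigma(t,\cdot)$ for $t$ in an open interval $I$. Then the flux on $I\times\Gamma$, given almost surely, determines both supports without knowledge of $u_0$.

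2. **General coefficients and a single path** (Theorem 4.1). Let $a$ and $b$ satisfy only the standing hypotheses, and let $u_0$ be known. Suppose that the true supports are two-sided in the sense of Definition 4.1. Then the flux of any other fixed pair in $\mathcal A_K$ almost surely differs from the true flux on every initial time interval.

3. **Sharpness** (Theorem 5.1 and Corollary 5.2). If $b$ vanishes on a ball in $K$, uniqueness in $\mathcal A_K$ fails for some $a$. In particular, suppose that $\sigma$ in item 1 is independent of time and that $K$ is the closure of an open set. Then $K\subset\operatorname{supp}\sigma$ is necessary and sufficient for uniqueness to hold for every potential.

Thus the potential, the noise coefficient and the supports cannot all be unrestricted, but any two of them can. The theorem of [8] restricts the potential. Our two theorems cover the other two cases, and each uses less data than [8].

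The first theorem rests on a change of measure. An almost sure identity survives the addition of a large drift to $W$, and the multiplicative noise turns this drift into a large potential. A nonzero difference of two states would then grow exponentially in the size of the drift, which a Carleman estimate forbids. The use of a drift as a control goes back to Stroock and Varadhan [13], and our lower bound adapts the convexity method of Agmon and Nirenberg [1]. Uniqueness produced by noise also occurs for wave equations; see [11].

The second theorem follows the classical scheme of continuing the difference of two states up to the unknown set [6]. There we use test functions of the enclosure method [4]. The additional ingredients are a pathwise form of unique continuation and a weighted $L^1$ estimate that requires no regularity of the sources.

Section 2 collects the tools for the forward equation. Sections 3 and 4 prove the two uniqueness theorems, and Section 5 contains the counterexample.

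## 2. Well-posedness and unique continuation for forward equations

In this section we convert the boundary observation into an interior one and prove the Carleman estimate needed for both uniqueness theorems.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and pairing of $L^2$ on the spatial domain at hand. Fix $M$ with $|a|+|b|+|\nabla b|\le M$. Constants $C$ may change between occurrences and never depend on the large parameters $s$ and $\lambda$.

On a bounded $C^2$ domain $\mathcal O$, consider

$$
dy=(\Delta y+F)\,dt+H\,dW,\qquad y|_{\partial\mathcal O}=0.\tag{2.1}
$$

We use two consequences of the variational theory [7]. They hold for any Brownian motion relative to $\mathbf F$ and any initial time.

- **(W1)** Let $F\in L^2_{\mathbb F}(0,T;H^{-1})$, $H\in L^2_{\mathbb F}(0,T;L^2)$ and $y(0)\in L^2(\Omega;L^2)$. There is a unique weak solution in $L^2_{\mathbb F}(\Omega;C([0,T];L^2))\cap L^2_{\mathbb F}(0,T;H_0^1)$. It is also a mild solution, and Itô's formula holds for $\|y\|^2$. The same is true if $ay$ and $by$, with bounded adapted $a,b$, are added to $F$ and $H$.
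- **(W2)** If $F\in L^2_{\mathbb F}(0,T;L^2)$, $H\in L^2_{\mathbb F}(0,T;H_0^1)$ and $y(0)\in L^2(\Omega;H^1_0)$, then $y\in L^2_{\mathbb F}(0,T;H^2)\cap L^2_{\mathbb F}(\Omega;C([0,T];H_0^1))$, and Itô's formula holds for $\|\nabla y\|^2$.

Apply (W2) to $\zeta u$, where $\zeta$ is smooth, vanishes near $K$ and equals $1$ near $\partial G$. As in [8, Lemma 2.3], this gives $\partial_\nu u\in L^2_{\mathbb F}(0,T;L^2(\partial G))$.

Let $u^j$, $j=1,2$, solve (1.1) with supports $(D_0^j,D_1^j)\in\mathcal A_K$ and initial data $u_0^j$. Throughout the paper,

$$
w=u^1-u^2,\qquad f_i=\chi_{D_i^1}-\chi_{D_i^2}\quad(i=0,1).
$$

Then $f_i$ takes values in $\{0,\pm1\}$, and

$$
dw=(\Delta w+aw+f_0)\,dt+(bw+f_1)\,dW\tag{2.2}
$$

with zero Dirichlet data.

Let $S(t)$ be the Dirichlet heat semigroup and $P_t$ the heat semigroup of $\mathbb R^n$, with kernel $p_t$. Picard iteration gives $w=\sum_{j\ge0}\mathcal T^jy_0$ in $C([0,T];L^2(\Omega;L^2))$, where

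$$
\begin{aligned}
y_0(t)&=S(t)w(0)+\int_0^tS(t-r)f_0\,dr+\int_0^tS(t-r)f_1\,dW(r),\\
\mathcal Ty(t)&=\int_0^tS(t-r)(ay)(r)\,dr+\int_0^tS(t-r)(by)(r)\,dW(r).
\end{aligned}\tag{2.3}
$$

For a random function $y$, put $[y](x)=(\mathbb E|y(x)|^2)^{1/2}$, extended by zero to $\mathbb R^n$. The kernel of $S(t)$ lies between $0$ and $p_t$. Minkowski's inequality and Itô's isometry therefore give

$$
[\mathcal Ty(t)]\le M\int_0^tP_{t-r}[y(r)]\,dr+M\Big(\int_0^t\big(P_{t-r}[y(r)]\big)^2dr\Big)^{1/2}.\tag{2.4}
$$

By pushing a small piece of $\Gamma$ outward, we obtain a bounded $C^2$ domain $\widetilde G\supset G$ with $\widetilde G\cap\partial G\subset\Gamma$, and a ball $B_*\subset\subset\widetilde G\setminus\overline G$. Extend $a,b,f_0,f_1$ and $w$ by zero to $\widetilde G$. On $\widetilde G$ we use only the boundedness of the coefficients.

**Lemma 2.1.**

(1) *If $\partial_\nu w=0$ on $I\times\Gamma$ almost surely, for an interval $I$, then $w$ is a weak solution of (2.2) in $I\times\widetilde G$.*

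(2) *Let $\widehat w$ solve (2.2) in $(0,T)\times\widetilde G$ with $\widehat w(0)=w(0)$, and let $0<\delta\le T$. Almost surely on the event $\{\partial_\nu w=0\text{ on }(0,\delta)\times\Gamma\}$, we have $\widehat w=w$ on $(0,\delta)\times\widetilde G$.*

*Proof.* For $\varphi\in H_0^1(\widetilde G)$, the trace of $\varphi$ on $\partial G$ vanishes outside $\Gamma$. Since $w$ is $H^2$ near $\partial G$, Green's formula shows that its extension solves (2.2) in $\widetilde G$ with the additional $H^{-1}$-valued drift $\varphi\mapsto\int_\Gamma\varphi\,\partial_\nu w$. This proves (1).

The additional drift vanishes before the stopping time

$$
\tau=T\wedge\inf\Big\{t:\int_0^t\|\partial_\nu w\|_{L^2(\Gamma)}^2\,dr>0\Big\}.
$$

Itô's formula and Gronwall's inequality give $\mathbb E\|(w-\widehat w)(t\wedge\tau)\|^2=0$, which proves (2). ∎

We next recall the Carleman estimate of Fursikov and Imanuvilov, with its second large parameter fixed.

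**Theorem 2.2** ([2, Chapter I, Lemmas 1.1 and 1.2]). *Let $B\subset\subset\mathcal O$ be a ball and let $I=(t_1,t_2)$. There exists $\eta\in C^2(\overline{\mathcal O})$, positive in $\mathcal O$ and zero on $\partial\mathcal O$, all of whose critical points lie in $B$.*

*For any such $\eta$ there is a function $\alpha>0$ on $\overline{\mathcal O}$, which is a smooth strictly decreasing function of $\eta$, with the following property. Put*

$$
\gamma(t)=\frac1{(t-t_1)(t_2-t)},\qquad\theta=e^{-s\gamma\alpha}.
$$

*For all large $s$ and all $y\in L^2(I;H^2\cap H^1_0)\cap H^1(I;L^2)$,*

$$
\iint_{I\times\mathcal O}(s\gamma)^3\theta^2y^2\le C\iint_{I\times\mathcal O}\theta^2|y_t-\Delta y|^2+C\iint_{I\times B}(s\gamma)^3\theta^2y^2.
$$

After taking expectations, the next lemma is a variant of the estimates of Tang and Zhang [14] and Liu [9]. We also need it before taking expectations.

**Lemma 2.3.** *In the setting of Theorem 2.2, let $J\subset I$ and $J'\subset\operatorname{int}J$ be compact intervals. Let $v$ be a weak solution of (2.1) on $J$, with $F,H\in L^2_{\mathbb F}(J;L^2(\mathcal O))$. Set*

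$$
\mathcal R=((J\setminus J')\times\mathcal O)\cup(J\times B),\qquad Z_s=\iint_{J\times\mathcal O}\theta^2H^2.
$$

*For each large $s$ there is a random variable $X_s\ge0$ such that, almost surely,*

$$
s^3\iint_{J\times\mathcal O}\theta^2v^2\le C\Big(\iint_{J\times\mathcal O}\theta^2F^2+s^2X_s+s^3\iint_{\mathcal R}\theta^2v^2\Big).\tag{2.5}
$$

*Moreover, for every $\varepsilon>0$,*

$$
\mathbb EX_s\le\mathbb EZ_s,\qquad\mathbb E\Big(\frac{X_s}{\varepsilon+Z_s}\Big)^2\le5\,\mathbb E\log\Big(1+\frac{Z_s}\varepsilon\Big).\tag{2.6}
$$

*The constant and the threshold for $s$ depend only on the domains, the intervals and the weight.*

*Proof.* **Step 1. A damped stochastic convolution.** Let $Y$ solve

$$
dY=(\Delta Y-\kappa s^2Y)\,dt+H\,dW
$$

on $J$, with zero initial and boundary data. On $J$ we have $|\theta_t|+|\nabla\theta|\le Cs\theta$. Also,

$$
(\nabla Y,\nabla(\theta^2Y))=\|\nabla(\theta Y)\|^2-\|Y\nabla\theta\|^2.
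$$

For a large fixed $\kappa$ and $s\ge1$, Itô's formula thus gives

$$
d\|\theta Y\|^2+s^2\|\theta Y\|^2dt\le\|\theta H\|^2dt+2(\theta Y,\theta H)\,dW.
$$

With integrals starting at the left endpoint of $J$, define

$$
A(t)=\|\theta Y(t)\|^2+s^2\int^t\|\theta Y\|^2,\qquad Z(t)=\int^t\|\theta H\|^2,\qquad X_s=s^2\int_J\|\theta Y\|^2.
$$

Taking expectations gives the first inequality in (2.6).

Since $d\langle A\rangle\le4A\,dZ$, we have $d(A^2)\le6A\,dZ$ up to a local martingale. Hence $R=A/(\varepsilon+Z)$ satisfies, up to a local martingale,

$$
d(R^2)\le(6R-2R^2)\frac{dZ}{\varepsilon+Z}\le5\,d\log(\varepsilon+Z).
$$

Localization and Fatou's lemma give the second inequality.

**Step 2. The pathwise estimate.** Choose $\chi\in C_c^\infty(\operatorname{int}J)$ equal to $1$ on $J'$. Almost surely, $y=\chi(v-Y)$ solves

$$
y_t-\Delta y=\chi(F+\kappa s^2Y)+\chi'(v-Y).
$$

The right-hand side is square integrable, so Theorem 2.2 applies to $y$. The function $\gamma$ lies between positive constants on $J$, and $v=y+Y$ on $J'$. All terms containing $Y$ are bounded by $Cs^4\iint\theta^2Y^2=Cs^2X_s$. This gives (2.5). ∎

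Unique continuation for solutions that vanish on an open set with probability one is due to Zhang [16]. The following version applies on an arbitrary event.

**Proposition 2.4.** *Let $w$ be a weak solution of (2.2) in $I_0\times\widetilde G$, where $I_0$ is an open interval. Let $U\subset\widetilde G$ be a connected open set on which $f_0=f_1=0$, and let $B\subset U$ be a ball. Almost surely, if $w=0$ on $I_0\times B$, then $w=0$ on $I_0\times U$.*

*Proof.* By a chain argument with countably many balls, it suffices to propagate vanishing from $B_r$ to $B_{r'}$ for concentric balls $B_r\subset\subset B_{r'}\subset\subset B_R\subset\subset U$. Place their center at the origin.

Fix $t_*\in I_0$ and an interval $I\subset I_0$ centered at $t_*$. In Theorem 2.2 take $\mathcal O=B_R$, $\eta=R^2-|x|^2$ and the observation ball $B_r$. Then $\alpha$ is a strictly increasing function of $|x|$. Let $\ell$ be the value of $\gamma(t_*)\alpha$ on $\partial B_{r'}$. Choose $J'$, containing $t_*$ in its interior, so that $\gamma\alpha\ge\ell$ for $t\notin J'$, and then choose $J$.

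Take $\zeta\in C_c^\infty(B_R)$ equal to $1$ on $B_{r'}$. The process $v=\zeta w$ solves (2.1) with

$$
F=av-2\nabla\zeta\cdot\nabla w-w\Delta\zeta,\qquad H=bv.
$$

The last two terms of $F$ are supported where $\gamma\alpha\ge\ell$.

Use (2.6) with $\varepsilon=e^{-2\ell s}$. Since $\theta\le1$, the right-hand side of its second inequality is at most $Cs$. Therefore

$$
\mathbb P\big(X_s>s^{3/4}(e^{-2\ell s}+Z_s)\big)\le Cs^{-1/2}.
$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur along $s=j^4$. If $w=0$ on $I_0\times B_r$, then (2.5) gives, for large $s$ in this sequence,

$$
s^3\iint\theta^2v^2\le Cs^{11/4}\iint\theta^2v^2+Cs^3e^{-2\ell s}\Big(1+\int_J\|w\|_{H^1}^2dt\Big).
$$

Absorb the first term on the right and let $s\to\infty$. We find $v=0$ where $\gamma\alpha<\ell$. This open set contains $\{t_*\}\times B_{r'}$, so $w(t_*)=0$ on $B_{r'}$ by continuity in time. Letting $t_*$ run over the rational points of $I_0$ finishes the proof. ∎

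## 3. Uniqueness of measurable source supports

This section shows that multiplicative noise can replace both (1.2) and the knowledge of the initial datum.

**Assumption 3.1.** We have $b(t,x,\omega)=\beta(t,\omega)\sigma(t,x)$. Here $\sigma$ is deterministic and Lipschitz on $[0,T]\times\overline G$, and $\beta$ is progressively measurable with $c_0\le\beta\le c_0^{-1}$ for some $c_0\in(0,1]$.

**Theorem 3.1.** *Let $a\in L^\infty_{\mathbb F}(0,T;L^\infty(G))$ and let Assumption 3.1 hold. Let $I\subset(0,T)$ be a nonempty open interval such that $K\subset\operatorname{supp}\sigma(t,\cdot)$ for all $t\in I$. For $j=1,2$, let $u^j$ solve (1.1) with $(D_0^j,D_1^j)\in\mathcal A_K$ and $u_0^j\in H_0^1(G)$. If*

$$
\partial_\nu u^1=\partial_\nu u^2\quad\text{on }I\times\Gamma,\quad\mathbb P\text{-a.s.},
$$

*then $D_0^1=D_0^2$ and $D_1^1=D_1^2$, and $u^1=u^2$ on $I\times G$ almost surely.*

**Remark 3.1.** Every nonzero constant $b$ is admissible. More generally, $\sigma$ may change sign and may vanish on a nowhere dense set of positive measure.

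For $a=b=0$ the conclusion fails even for smooth sets. Let $D_0^1$ be a ball and $D_0^2$ a concentric shell of equal volume, both inside a ball contained in $K$, and let $f_1=0$. The Newtonian potential of $f_0$ is then a stationary solution of (2.2) with compact support in $G$.

The next three lemmas are proved under the hypotheses of the theorem. Fix $t_0\in I$ such that $w_*:=w(t_0)$ belongs to $L^2(\Omega;H_0^1(G))$. Almost every $t_0$ has this property. Put $\sigma_*=\sigma(t_0,\cdot)$ and $I_0=I\cap(t_0,T)$.

For $\lambda\ge1$, Girsanov's theorem provides a measure $\mathbb P_\lambda$, equivalent to $\mathbb P$ and equal to it on $\mathcal F_{t_0}$, under which

$$
W^\lambda(t)=W(t)-\lambda\int_{t_0}^{t\vee t_0}\beta(r)^{-1}dr
$$

is an $\mathbf F$-Brownian motion. For $t\ge t_0$,

$$
dw=\big(\Delta w+(a+\lambda\sigma)w+f_0+\lambda\beta^{-1}f_1\big)dt+(bw+f_1)\,dW^\lambda.\tag{3.1}
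$$

The flux of $w$ still vanishes on $I\times\Gamma$, $\mathbb P_\lambda$-almost surely. Itô's formula, localization and Gronwall's inequality show that $w$ belongs to the class in (W1) under $\mathbb P_\lambda$, and that

$$
\mathbb E_\lambda\|w(t)\|^2\le Ce^{C_0\lambda(t-t_0)}.\tag{3.2}
$$

The vanishing of the flux improves this bound.

**Lemma 3.2.** *For every compact interval $J_0\subset I_0$,*

$$
\limsup_{\lambda\to\infty}\frac1\lambda\log\mathbb E_\lambda\int_{J_0}\|w\|^2dt\le0.
$$

*Proof.* By Lemma 2.1, equation (3.1) holds in $I_0\times\widetilde G$, and $w=0$ on $B_*$. Take the weight of Theorem 2.2 for $I_0$, $\widetilde G$ and $B_*$.

Fix $\varepsilon>0$ and put $s=\varepsilon\lambda$. Choose $J'\supset J_0$ so that $2\varepsilon\gamma\alpha\ge C_0T$ for $t\notin J'$, and then choose $J$. By (3.2), $\mathbb E_\lambda\iint_{\mathcal R}\theta^2w^2\le C$. Taking expectations in (2.5) and using (2.6), we get

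$$
s^3\,\mathbb E_\lambda\iint\theta^2w^2\le C_\varepsilon(\lambda^2+s^2)\Big(1+\mathbb E_\lambda\iint\theta^2w^2\Big)+C_\varepsilon s^3.
$$

Hence $\mathbb E_\lambda\iint_{J\times\widetilde G}\theta^2w^2\le C_\varepsilon$ for large $\lambda$. The upper limit in the statement is therefore at most $2\varepsilon\max_{J_0}\gamma\max\alpha$. Let $\varepsilon\to0$. ∎

Since $f_1$ need not lie in $H^1_0(G)$, we remove its stochastic convolution. Working in $G$, set

$$
Y(t)=\int_{t_0}^tS(t-r)f_1\,dW^\lambda(r),\qquad v=w-Y.
$$

Itô's isometry gives

$$
\mathbb E_\lambda\|Y(t)\|^2\le(t-t_0)\|f_1\|^2,\qquad\mathbb E_\lambda\|\nabla Y(t)\|^2\le\tfrac12\|f_1\|^2.\tag{3.3}
$$

Moreover, $v(t_0)=w_*$ and

$$
dv=(\Delta v+\lambda\sigma v+F)\,dt+bw\,dW^\lambda,\qquad F=aw+f_0+\lambda\beta^{-1}f_1+\lambda\sigma Y.\tag{3.4}
$$

As $bw\in L^2_{\mathbb F}(t_0,T;H_0^1)$, property (W2) applies to $v$.

**Lemma 3.3.** *For each $\vartheta\in(0,1]$ there are $C_\vartheta,\ell>0$ such that, for all large $\lambda$ and all $t\in[t_0,t_0+\ell]$,*

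$$
\mathbb E_\lambda\int_G(\sigma(t)-2\vartheta)\,v(t)^2dx\le C_\vartheta+\lambda^{-1}\mathbb E_\lambda\|\nabla v(t)\|^2.
$$

*Proof.* Let $m(t)=2\vartheta-C_1(t-t_0)$, with $C_1>0$ to be chosen. We work on an interval $[t_0,t_0+3\ell]\subset I$ with $3\ell C_1\le\vartheta$, so that $\vartheta\le m\le2\vartheta$. The constants $C$ below are independent of $C_1$. Put

$$
L=\Delta+\lambda(\sigma-m),\qquad Q=-\|\nabla v\|^2+\lambda((\sigma-m)v,v).
$$

The drift in (3.4) equals $Lv+\lambda mv+F$. By Itô's formula, $\mathbb E_\lambda Q$ is absolutely continuous, and

$$
\begin{aligned}
\frac d{dt}\mathbb E_\lambda Q=\mathbb E_\lambda\Big[&2\|Lv\|^2+2\lambda mQ+2(Lv,F)+\lambda((\sigma_t+C_1)v,v)\\
&-\|\nabla(bw)\|^2+\lambda((\sigma-m)bw,bw)\Big].
\end{aligned}
$$

We have $2(Lv,F)\ge-\|Lv\|^2-\|F\|^2$. By (3.3),

$$
\mathbb E_\lambda\big(\|F\|^2+\|\nabla(bw)\|^2+\lambda\|bw\|^2\big)\le C\,\mathbb E_\lambda\big(\|\nabla v\|^2+\lambda\|v\|^2\big)+C\lambda^2.
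$$

Since $\|\nabla v\|^2\le\|Lv\|\|v\|+C\lambda\|v\|^2$, the gradient term is absorbed by the remaining $\|Lv\|^2$, at a cost of $C\lambda\|v\|^2$. Thus

$$
\frac d{dt}\mathbb E_\lambda Q\ge2\lambda m\,\mathbb E_\lambda Q+(C_1-C_2)\lambda\,\mathbb E_\lambda\|v\|^2-C_2\lambda^2,
$$

with $C_2>0$ independent of $C_1$. Choose $C_1=C_2$. Then $q=\lambda^{-1}\mathbb E_\lambda Q$ satisfies

$$
q'\ge2\lambda mq-C_2\lambda.
$$

Suppose that $q\ge C_2/\vartheta$ at some time in $[t_0,t_0+\ell]$. From that time on, $q'\ge\lambda\vartheta q$. Hence $q\ge(C_2/\vartheta)e^{\lambda\vartheta\ell}$ on $[t_0+2\ell,t_0+3\ell]$. But $q\le C(1+\mathbb E_\lambda\|w\|^2)$, so Lemma 3.2 excludes this for large $\lambda$.

Therefore $q<C_2/\vartheta$ on $[t_0,t_0+\ell]$. The claim follows because $m\le2\vartheta$. ∎

On time intervals of length $O(1/\lambda)$ the Laplacian is negligible, and $v$ is close to

$$
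V(t)=e^{\lambda(t-t_0)\sigma_*}w_*+\lambda f_1\int_{t_0}^te^{\lambda(t-r)\sigma_*}\beta(r)^{-1}dr.\tag{3.5}
$$

**Lemma 3.4.** *Fix $N\ge1$ and let $J_\lambda=[t_0,t_0+N/\lambda]$. As $\lambda\to\infty$,*

$$
\sup_{t\in J_\lambda}\mathbb E_\lambda\|v(t)-V(t)\|^2+\mathbb E_\lambda\int_{J_\lambda}\|\nabla v\|^2dt\longrightarrow0.
$$

*Proof.* Choose $f^\varepsilon\in C_c^\infty(G)$ with $\|f^\varepsilon-f_1\|\le\varepsilon$. Define $V^\varepsilon$ by (3.5) with $f^\varepsilon$ in place of $f_1$. The law of $w_*$ does not depend on $\lambda$, so on $J_\lambda$,

$$
\|V-V^\varepsilon\|\le C_N\varepsilon,\qquad\mathbb E_\lambda\|V^\varepsilon\|_{H_0^1}^2\le C_{N,\varepsilon}.
$$

The difference $z=v-V^\varepsilon$ vanishes at $t_0$ and satisfies

$$
dz=(\Delta v+\lambda\sigma_*z+R)\,dt+bw\,dW^\lambda,
$$

where

$$
R=\lambda(\sigma-\sigma_*)v+aw+f_0+\lambda\sigma Y+\lambda\beta^{-1}(f_1-f^\varepsilon).
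$$

By (3.2) and (3.3), $\mathbb E_\lambda\|R\|^2\le C_N(\lambda+\lambda^2\varepsilon^2)$ on $J_\lambda$. Apply Itô's formula, using $-2(\nabla v,\nabla z)\le\|\nabla V^\varepsilon\|^2-\|\nabla v\|^2$ and $2(R,z)\le\lambda\|z\|^2+\lambda^{-1}\|R\|^2$. We obtain

$$
\frac d{dt}\mathbb E_\lambda\|z\|^2+\mathbb E_\lambda\|\nabla v\|^2\le C\lambda\,\mathbb E_\lambda\|z\|^2+C_{N,\varepsilon}+C_N\lambda\varepsilon^2.
$$

By Gronwall's inequality, the quantity in the statement is at most $C_{N,\varepsilon}/\lambda+C_N\varepsilon^2$. Let $\lambda\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* **Step 1. The product $\sigma w$ vanishes.** For $\vartheta\in(0,1]$, consider

$$
E_\vartheta=\{(\omega,x):\ \sigma_*\ge3\vartheta,\ \ \vartheta\le|\sigma_*w_*|\le c_0-\vartheta\}.
$$

Its $\mathbb P_\lambda\otimes dx$ measure does not depend on $\lambda$. Suppose that this measure is positive.

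Average Lemma 3.3 over $[t_0+(N-1)/\lambda,\ t_0+N/\lambda]$ and apply Lemma 3.4. For every $N\ge1$ we get

$$
\limsup_{\lambda\to\infty}\ \lambda\int_{t_0+(N-1)/\lambda}^{t_0+N/\lambda}\mathbb E_\lambda\int_G(\sigma_*-2\vartheta)V^2\,dx\,dt\le C_\vartheta.\tag{3.6}
$$

Write $\tau=\lambda(t-t_0)\in[N-1,N]$. Where $\sigma_*\le2\vartheta$, we have $|V|\le e^{2\vartheta N}(|w_*|+N/c_0)$.

On $E_\vartheta$, if $f_1=0$ then $|\sigma_*V|\ge\vartheta e^{\tau\sigma_*}$. If $|f_1|=1$, the bound $\beta^{-1}\ge c_0$ gives

$$
|\sigma_*V|\ge c_0(e^{\tau\sigma_*}-1)-(c_0-\vartheta)e^{\tau\sigma_*}=\vartheta e^{\tau\sigma_*}-c_0.
$$

For large $N$, the left-hand side of (3.6) is therefore at least $ce^{6\vartheta N}-CN^2e^{4\vartheta N}$, with $c>0$ and $C$ independent of $N$. This contradicts (3.6). Hence every $E_\vartheta$ is null.

Replacing $(W,\sigma,f_1)$ by $(-W,-\sigma,-f_1)$ leaves (2.2) unchanged and treats the set $\{\sigma_*<0\}$. It follows that, almost surely, $\min\{|\sigma_*w_*|,c_0\}$ takes only the values $0$ and $c_0$. This function lies in $H_0^1(G)$, and its gradient vanishes almost everywhere on each level set. So it is zero.

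This holds for almost every $t_0\in I$. By continuity in time, $\sigma w=0$ on $I\times G$, and hence $bw=0$ there.

**Step 2. The difference $w$ vanishes on $I\times K$.** Put $\Phi(t)=1+P_t|w(0)|$. Then $[y_0(t)]\le C\Phi(t)$ and $P_{t-r}\Phi(r)=\Phi(t)$. Induction in (2.4) gives

$$
[\mathcal T^jy_0(t)]^2\le C^{j+1}\frac{t^j}{j!}\Phi(t)^2.
$$

Thus $[w(t)]\le C\Phi(t)$, which is bounded for $t$ away from $0$.

Let $p_r^G$ be the Dirichlet heat kernel and put $d_r=\|p_r^G(x,\cdot)-p_r^G(x',\cdot)\|_{L^1(G)}\le2$. The mild formula on $[t/2,t]$ defines a version of $w(t,\cdot)$ with

$$
\|w(t,x)-w(t,x')\|_{L^2(\Omega)}\le C_t\Big(d_{t/2}+\Big(\int_0^{t/2}d_r^2\,dr\Big)^{1/2}\Big).
$$

By dominated convergence, $[w(t)]$ is continuous in $G$. For $t\in I$ it vanishes on the open set $\{\sigma(t,\cdot)\ne0\}$, whose closure contains $K$.

**Step 3. Identification of the diffusion source.** Let $[t,t+h]\subset I$. By Steps 1 and 2, $bw=0$ and $(w(t+h),f_1)=0$. The mild formula gives

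$$
(S(h)w(t),f_1)+\int_t^{t+h}(S(t+h-r)f_1,f_1)\,dW(r)=O(h)\quad\text{in }L^2(\Omega).
$$

The first term is $\mathcal F_t$-measurable, so it is orthogonal to the second. Hence $\int_0^h(S(r)f_1,f_1)^2dr\le Ch^2$. Dividing by $h$ and letting $h\to0$ gives $f_1=0$.

**Step 4. Identification of the drift source.** Now $w_t-\Delta w=aw+f_0$ holds pathwise on $I\times G$. Thus $w\in H^1_{\rm loc}(I;L^2)\cap L^2_{\rm loc}(I;H^2)$. Since $w=0$ on $I\times K$, both $w_t$ and $\Delta w$ vanish almost everywhere on that set. Therefore $f_0=0$.

Finally, Lemma 2.1 and Proposition 2.4 with $U=\widetilde G$ give $w=0$ on $I\times G$. ∎

## 4. Uniqueness of two-sided source supports from a single path

We now drop Assumption 3.1 and impose instead a mild condition on one of the two pairs of supports.

**Definition 4.1.** A measurable set $D\subset\mathbb R^n$ is *two-sided* if there is a closed set $\Sigma$ with $\mathcal H^{n-1}(\Sigma)=0$ for which the following holds. Every $x\notin\Sigma$ has arbitrarily small open neighborhoods $N$ containing connected open sets $N^+$ and $N^-$, possibly empty, that agree with $N\cap D$ and $N\setminus D$ up to null sets.

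Examples are the empty set, finite unions of polytopes, and open sets that are locally the subgraph of a continuous function near each boundary point. Neither $D$ nor its complement has to be connected.

**Theorem 4.1.** *Let $a\in L^\infty_{\mathbb F}(0,T;L^\infty(G))$ and $b\in L^\infty_{\mathbb F}(0,T;W^{1,\infty}(G))$. Let $(D_0^1,D_1^1)$ and $(D_0^2,D_1^2)$ be distinct elements of $\mathcal A_K$, with $D_0^1$ and $D_1^1$ two-sided. Let $u^1,u^2$ be the corresponding solutions of (1.1) with the same initial datum. Then*

$$
\mathbb P\big(\partial_\nu u^1=\partial_\nu u^2\text{ on }(0,\delta)\times\Gamma\text{ for some }\delta\in(0,T]\big)=0.
$$

**Remark 4.1.** The two solutions are driven by the same Brownian motion, and the null set may depend on the two pairs. The second pair is only measurable. By Remark 3.1, equality of the initial data cannot be omitted.

In this section $\widehat w$ solves (2.2) in $\widetilde G$ with $\widehat w(0)=0$. A function *has one sign* on a set if it is nonnegative almost everywhere there, or nonpositive almost everywhere there. We first find a point that can be reached from $\Gamma$ and near which both sources have one sign.

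**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, let $Z$ be the essential support of $|f_0|+|f_1|$. Let $U$ be the component of $\widetilde G\setminus Z$ containing $B_*$. Then some $x_0\in Z\cap\partial U$ has a neighborhood on which each of $f_0,f_1$ has one sign.*

*Proof.* The set $\Lambda=\partial U\cap\widetilde G$ is nonempty and contained in $Z$. Fix $i\in\{0,1\}$. The points of $\Lambda$ near which $f_i$ has one sign form a relatively open subset of $\Lambda$. It suffices to show that this subset is dense, since two dense open subsets intersect.

Let $B\subset\widetilde G$ be a ball centered on $\Lambda$, and let $\Sigma$ be the exceptional set of $D_i^1$. From any point of $B\setminus\Sigma$, almost every ray misses $\Sigma$. Hence $B\setminus\Sigma$ is connected, and it meets $U$. If it did not meet $\Lambda$, it would lie in $U$. Both sources would then vanish almost everywhere in $B$, contrary to $\Lambda\subset Z$.

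We may therefore choose $x\in(\Lambda\cap B)\setminus\Sigma$ and a neighborhood $N\subset B$ of $x$ as in Definition 4.1. Observe that $f_i\ge0$ on $N^+$ and $f_i\le0$ on $N^-$. If $\Lambda$ meets $N^+\cup N^-$, we are done.

Otherwise, the nonempty open set $U\cap N$ meets one of $N^\pm$. That set is connected and avoids $\partial U$, so it lies in $U$, and $f_i$ vanishes on it. Thus $f_i$ has one sign on all of $N$. ∎

Such a source may still occupy a very sparse set. To compare the lower-order terms with it, we need an estimate in a weighted $L^1$ norm.

**Lemma 4.3.** *There are $\delta_0\in(0,T]$ and $\lambda_0,C>0$, depending only on $n,M,T$, with the following property. Let $\lambda\ge\lambda_0$, and let $\psi\ge0$ be bounded on $\mathbb R^n$ with $P_t\psi\le e^{\lambda t}\psi$ for all $t>0$. Then, for $t\le\delta_0$,*

$$
\big\|(|\widehat w(t)|,\psi)\big\|_{L^2(\Omega)}\le Ce^{\lambda t}m_\lambda,\qquad m_\lambda:=\lambda^{-1}(|f_0|,\psi)+\lambda^{-1/2}(|f_1|,\psi).
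$$

*Proof.* **Step 1. A class of majorants.** Put $\mu=4\lambda$. For $\rho\ge0$ on $\mathbb R^n$, define

$$
\mathcal M_t\rho=\rho+\mu\int_0^tP_r\rho\,dr,\qquad k=\Big(\int_0^\infty e^{-2\mu r}p_r^2\,dr\Big)^{1/2}.
$$

The semigroup property gives

$$
P_r\rho=e^{-\mu r}P_r\rho+\mu\int_0^rP_q\big(e^{-\mu(r-q)}P_{r-q}\rho\big)\,dq.
$$

By Minkowski's inequality, the $L^2(0,\infty;dr)$ norm of $e^{-\mu r}P_r\rho$ is at most $k*\rho$. A second application gives

$$
\Big(\int_0^t(P_r\rho)^2dr\Big)^{1/2}\le\mathcal M_t(k*\rho).\tag{4.1}
$$

Directly from the definition,

$$
\int_0^tP_r\rho\,dr\le\mu^{-1}\mathcal M_t\rho,\qquad P_{t-r}\mathcal M_r\rho\le P_{t-r}\rho+\mathcal M_t\rho,\qquad(\mathcal M_t\rho,\psi)\le4e^{\lambda t}(\rho,\psi).\tag{4.2}
$$

For $2^{j-1}\le r\le2^j$ we have $p_r\le2^{n/2}p_{2^j}$. Hence $k\le C\sum_{j\in\mathbb Z}2^{j/2}e^{-2\lambda2^j}p_{2^j}$, and

$$
(k*\rho,\psi)\le C\sum_{j\in\mathbb Z}2^{j/2}e^{-\lambda2^j}(\rho,\psi)\le C\lambda^{-1/2}(\rho,\psi).\tag{4.3}
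$$

**Step 2. Iteration.** We use the expansion (2.3) in $\widetilde G$. By (4.1) and (4.2),

$$
[y_0(t)]\le\mathcal M_t\rho_0,\qquad\rho_0=\mu^{-1}|f_0|+k*|f_1|.
$$

By (2.4), (4.1), (4.2) and induction, $[\mathcal T^jy_0(t)]\le\mathcal M_t\rho_j$ for $t\le\delta_0$, where

$$
\rho_{j+1}=M\big(k*\rho_j+(\mu^{-1}+\delta_0+\delta_0^{1/2})\rho_j\big).
$$

By (4.3), $(\rho_0,\psi)\le Cm_\lambda$. Also $(\rho_{j+1},\psi)\le\frac12(\rho_j,\psi)$ if $\delta_0$ is small and $\lambda_0$ is large. Therefore

$$
\big\|(|\widehat w(t)|,\psi)\big\|_{L^2(\Omega)}\le([\widehat w(t)],\psi)\le4e^{\lambda t}\sum_{j\ge0}(\rho_j,\psi)\le Ce^{\lambda t}m_\lambda.\qquad∎
$$

**Lemma 4.4.** *Suppose that each of $f_0,f_1$ has one sign on $B_R(x_0)\subset\subset\widetilde G$, and that $|f_0|+|f_1|$ is not almost everywhere zero on $B_{R/10}(x_0)$. Let $B\subset B_{R/10}(x_0)$ be a ball. Then, for every $\delta\in(0,T]$, the event*

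$$
E_\delta=\{\widehat w=0\text{ on }(0,\delta)\times B\}
$$

*has probability zero.*

*Proof.* **Step 1. The test function.** Let $\psi=\int_0^\infty e^{-\lambda t}P_t\chi_B\,dt$. Then $\psi\in H^2(\mathbb R^n)$, and

$$
(\lambda-\Delta)\psi=\chi_B,\qquad0<\psi\le\lambda^{-1},\qquad P_t\psi\le e^{\lambda t}\psi.
$$

At a fixed distance $d>0$ from the pole, the kernel of $(\lambda-\Delta)^{-1}$ and its gradient have size $e^{-(d+o(1))\sqrt\lambda}$. Both sizes decrease with the distance. For large $\lambda$, it follows that

$$
\psi\ge e^{-R\sqrt\lambda/4}\ \text{ in }B_{R/10}(x_0),\qquad\psi+|\nabla\psi|\le e^{-R\sqrt\lambda/3}\ \text{ outside }B_{R/2}(x_0).
$$

In particular,

$$
m_\lambda\ge c\lambda^{-1}e^{-R\sqrt\lambda/4}.\tag{4.4}
$$

Choose $\zeta\in C_c^\infty(B_R(x_0))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{R/2}(x_0)$. Put $\varphi=\zeta\psi$. Then $(\lambda-\Delta)\varphi=\chi_B+g$, with $|g|\le Ce^{-R\sqrt\lambda/3}$.

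**Step 2. A Gaussian leading term.** Fix $\delta\le\min\{\delta_0,1\}$. Itô's formula for $e^{-\lambda t}(\widehat w,\varphi)$ gives

$$
\int_0^\delta e^{-\lambda t}(\widehat w,\chi_B)\,dt=\Xi+\mathcal E,
$$

where

$$
\Xi=(f_0,\varphi)\int_0^\delta e^{-\lambda t}dt+(f_1,\varphi)\int_0^\delta e^{-\lambda t}dW
$$

and

$$
\mathcal E=\int_0^\delta e^{-\lambda t}(\widehat w,a\varphi-g)\,dt+\int_0^\delta e^{-\lambda t}(b\widehat w,\varphi)\,dW-e^{-\lambda\delta}(\widehat w(\delta),\varphi).
$$

Lemma 4.3 and (4.4) show that

$$
\|\mathcal E\|_{L^2(\Omega)}\le(C\sqrt\delta+o(1))\,m_\lambda\qquad(\lambda\to\infty),
$$

with $C$ independent of $\delta$.

By the sign hypothesis, $|(f_i,\varphi)|=(|f_i|,\psi)+O(e^{-R\sqrt\lambda/3})$. For large $\lambda$, the possibly degenerate Gaussian variable $\Xi$ therefore satisfies

$$
|\mathbb E\Xi|+(\operatorname{Var}\Xi)^{1/2}\ge m_\lambda/2.
$$

So either the standard deviation or the absolute value of the mean of $\Xi/m_\lambda$ is at least $1/4$. In both cases, its law has a density on $[-1/8,1/8]$ that is bounded by an absolute constant.

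**Step 3. Conclusion.** On $E_\delta$ we have $\Xi=-\mathcal E$. For $\varepsilon\le1/8$ and large $\lambda$,

$$
\mathbb P(E_\delta)\le\mathbb P(|\Xi|\le\varepsilon m_\lambda)+\mathbb P(|\mathcal E|>\varepsilon m_\lambda)\le C\varepsilon+C\delta\varepsilon^{-2}.
$$

Thus $\mathbb P(E_\delta)\le C\delta^{1/3}$ for all small $\delta$. The events $E_\delta$ increase as $\delta$ decreases, so all of them are null. ∎

*Proof of Theorem 4.1.* Take $U$ and $x_0$ from Lemma 4.2. Since $x_0\in Z$, the hypotheses of Lemma 4.4 hold for small $R$. Since $x_0\in\partial U$, we can choose a ball $B\subset U\cap B_{R/10}(x_0)$.

Fix $\delta$ and consider the event that the two fluxes agree on $(0,\delta)\times\Gamma$. Almost surely on this event, Lemma 2.1 gives $\widehat w=0$ on $(0,\delta)\times B_*$. Proposition 2.4 then gives $\widehat w=0$ on $(0,\delta)\times B$. By Lemma 4.4, the event is null. A union over rational $\delta$ completes the proof. ∎

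## 5. Nonuniqueness of the source supports

This section shows that (1.2) cannot simply be deleted from the theorem of [8]. We use a sequence of thin, nearly nonradiating shells. A small potential placed inside each shell absorbs the field of the preceding one.

**Theorem 5.1.** *Let $B\subset K$ be an open ball and let $\varepsilon>0$. There exist a deterministic potential with $\|a\|_{L^\infty((0,T)\times G)}\le\varepsilon$ and disjoint nonempty open sets $D^+,D^-\subset\subset B$ with the following property. For every admissible $b$ vanishing on $(0,T)\times B$, every $u_0\in H_0^1(G)$ and every measurable $D_1\subset K$, the solutions of (1.1) with supports $(D^+,D_1)$ and $(D^-,D_1)$ coincide in $(0,T)\times(G\setminus B)$. In particular, their fluxes agree on all of $\partial G$.*

*Proof.* Place the center of $B$ at the origin and fix $\varrho>0$ smaller than its radius. The index $k$ runs over $k\ge k_0$, with $k_0$ large. Constants do not depend on $k$ or $k_0$.

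**Step 1. A one-dimensional profile.** Let $y_1=(\sqrt5-1)/4$ and $y_2=(\sqrt5+1)/4$. Define

$$
\phi(y)=\operatorname{sign}\big((y^2-y_1^2)(y^2-y_2^2)\big)\ \text{ for }|y|<1,\qquad\phi(y)=0\ \text{ otherwise}.
$$

This is the sign of the Chebyshev polynomial $U_4$ on $(-1,1)$. Since $y_2-y_1=y_2^3-y_1^3=\frac12$, the function $\phi$ is orthogonal to all polynomials of degree at most three.

For $\tau>0$, subtract from the strictly convex function $z\mapsto e^{-z/4\tau}$ its affine interpolant at $y_1^2$ and $y_2^2$. At $z=y^2$ with $|y|<1$, the difference has the sign of $\phi(y)$. Hence

$$
\int_{\mathbb R}\phi(y)e^{-y^2/4\tau}dy>0\qquad(\tau>0).\tag{5.1}
$$

**Step 2. Thin shells and their far fields.** Put $r_k=\varrho-2^{-k}$ and $\ell_k=2^{-(n+6)k}$. Define

$$
h_k(x)=\phi\Big(\frac{|x|^n-r_k^n}{nr_k^{n-1}\ell_k}\Big),\qquad w_k(t)=\int_0^tP_rh_k\,dr.
$$

The functions $h_k$ are supported in the disjoint shells $\{||x|-r_k|\le2\ell_k\}$.

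For smooth $\Psi$, use polar coordinates with the variable $|x|^n$, and expand the spherical mean of $\Psi$ to third order in this variable. The vanishing moments of $\phi$ give

$$
\Big|\int h_k\Psi\,dx\Big|\le C\ell_k^5\sup_{|\rho-r_k|\le2\ell_k}\sum_{j\le4}\int_{\mathbb S^{n-1}}|\nabla^j\Psi(\rho e)|\,de.\tag{5.2}
$$

Apply this to $\Psi=p_r(x-\cdot)$ and to its first derivatives. Since $|\nabla^jp_r(z)|\le C|z|^{-n-j}$ uniformly in $r$, we obtain

$$
|w_k|+|\nabla w_k|\le Ct\,\ell_k^52^{(n+5)k}=Ct\,2^{-k}\ell_k^4\qquad\text{if }||x|-r_k|\ge2^{-k-2}.\tag{5.3}
$$

For every $x$ and $r\le T$, the $j$-th spherical integral in (5.2), with $\Psi=p_r(x-\cdot)$, is at most $Cr^{-(j+1)/2}$. Therefore

$$
|P_rh_k|\le C(r/\ell_k^2)^{-5/2}\qquad(0<r\le T).\tag{5.4}
$$

**Step 3. Positivity in the middle of each shell.** Let $g_k(\tau,y)$ be the value of the radial function $P_{\ell_k^2\tau}h_k$ at radius $r_k+\ell_ky$. We have $|h_k|\le1$ everywhere and $h_k=1$ for $||x|-r_k|\le\ell_k/5$. So there is $\tau_0>0$ such that $g_k\ge\frac12$ for $\tau\le\tau_0$ and $|y|\le\frac1{10}$.

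By (5.4), $|g_k|\le C\tau^{-5/2}$ for $\tau\le T/\ell_k^2$. Choose $\tau_1>\tau_0$ so that the integral of this bound over $(\tau_1,\infty)$ is at most $\tau_0/4$.

The rescaled functions $z\mapsto h_k(r_ke_1+\ell_kz)$ converge boundedly and almost everywhere to $\phi(z_1)$. Thus $g_k$ converges, locally uniformly for $\tau>0$, to the one-dimensional heat evolution of $\phi$. By (5.1), there is $\kappa\in(0,\frac1{10}]$ such that $g_k\ge0$ on $[\tau_0,\tau_1]\times[-\kappa,\kappa]$ for all large $k$.

Set $A_k=\{||x|-r_k|\le\kappa\ell_k\}$. Integrating the three bounds on $g_k$ in time, we find

$$
w_k\ge\tfrac14\min\{t,\tau_0\ell_k^2\}\ge c\,t\ell_k^2\qquad\text{on }(0,T)\times A_k.\tag{5.5}
$$

**Step 4. Gluing.** Choose smooth radial cutoffs $0\le\zeta_k\le1$, equal to $1$ for $|x|\le r_{k+1}-\kappa\ell_{k+1}$ and to $0$ for $|x|\ge r_{k+1}+\kappa\ell_{k+1}$. We may require $|\nabla\zeta_k|+|\Delta\zeta_k|\le C\ell_k^{-2}$. Then

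$$
(\partial_t-\Delta)(\zeta_kw_k)=h_k+R_k,\qquad R_k=-2\nabla\zeta_k\cdot\nabla w_k-w_k\Delta\zeta_k.
$$

The error $R_k$ is supported in $A_{k+1}$. By (5.3), $|R_k|\le Ct\,2^{-k}\ell_k^2$.

The series $\sum(h_k+R_k)$ converges absolutely in $L^2((0,T)\times G)$. Hence $w=\sum\zeta_kw_k$ converges in $L^2(0,T;H^2\cap H_0^1)\cap H^1(0,T;L^2)$. It vanishes at $t=0$ and for $|x|\ge\varrho$.

On $A_j$ we have $\zeta_j=1$, and $\zeta_k=0$ for $k\le j-2$. By (5.3) and (5.5),

$$
w\ge ct\ell_j^2-Ct\sum_{k\ge j-1}\ell_k^4\ge\tfrac c2\,t\ell_j^2\qquad\text{on }(0,T)\times A_j.
$$

Define $a=R_k/w$ on $(0,T)\times A_{k+1}$ for $k\ge k_0$, and $a=0$ elsewhere. Then $|a|\le C2^{-k_0}\le\varepsilon$ for large $k_0$.

With $D^\pm=\{\sum h_k=\pm1\}$, we have

$$
w_t=\Delta w+aw+\chi_{D^+}-\chi_{D^-}.
$$

If $b$ vanishes on $B$, then $bw=0$, so $w$ solves (2.2) with $f_0=\chi_{D^+}-\chi_{D^-}$ and $f_1=0$. By uniqueness for the forward equation, $w$ is the difference of the two solutions. ∎

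**Corollary 5.2.** *Let $K$ be the closure of an open set, let Assumption 3.1 hold with $\sigma=\sigma(x)$, and fix $u_0\in H_0^1(G)$. The following statements are equivalent.*

(1) *For every $a\in L^\infty_{\mathbb F}(0,T;L^\infty(G))$, the map $(D_0,D_1)\mapsto\partial_\nu u$ from $\mathcal A_K$ to $L^2_{\mathbb F}(0,T;L^2(\Gamma))$ is injective.*

(2) *$K\subset\operatorname{supp}\sigma$.*

*Proof.* Theorem 3.1 shows that (2) implies (1). If (2) fails, the interior of $K$ contains a ball on which $\sigma=0$. Theorem 5.1 then shows that (1) fails. ∎

**Remark 5.1.** The sets $D^\pm$ satisfy the local condition of Definition 4.1 at every point outside the sphere $\{|x|=\varrho\}$. So Theorem 4.1 becomes false if $\mathcal H^{n-1}(\Sigma)=0$ is weakened to $\mathcal H^{n-1}(\Sigma)<\infty$. We do not know whether Theorem 3.1 holds for every $b\in L^\infty_{\mathbb F}(0,T;W^{1,\infty}(G))$ that is bounded away from zero.
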